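# Complementary pivot paths bound interior point iterations for $\mathrm P_*(\kappa)$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear complementarity problems with sufficient matrices can be solved both by complementary pivoting and by interior point methods. We compare the two quantitatively. For a problem of order $n$ with a matrix in $\mathrm P_*(\kappa)$, given $\kappa$ and a point near the central path, we describe a path-following method that terminates at an exact solution in real arithmetic with square roots. Its number of iterations is at most the total length of the $n$ almost complementary pivot paths, times a polynomial in $n$ and $\kappa$. Up to a polynomial factor, no trajectory made of polynomial arcs in a wide neighborhood of the central path uses fewer steps. The count also has a bound independent of the constant vector and of any nonnegative diagonal matrix added to the given one. Results of this type were known for linear programming. Ours include convex quadratic programming and do not require strict complementarity.

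## 1. Introduction

For $M\in\mathcal R^{n\times n}$ and $q\in\mathcal R^n$, the Linear Complementarity Problem (LCP) $(q,M)$ asks for vectors $x,s$ with
$$s=q+Mx,\qquad x\ge0,\quad s\ge 0,\qquad x^Ts=0 .$$
Its two main families of algorithms gave rise to two matrix classes. Eaves [9] introduced L for Lemke's pivoting method [14]. Kojima, Megiddo, Noma and Yoshise [13] introduced $\mathrm P_*=\bigcup_{\kappa\ge0}\mathrm P_*(\kappa)$ for interior point methods. Väliaho [20] identified $\mathrm P_*$ with the sufficient matrices of [5], and Adler, Cottle and Verma [1] proved that $\mathrm P_*\subset\mathrm L$.

Since both families work on $\mathrm P_*$, one may ask how their costs are related. Pivoting ends after a number of steps bounded in terms of $n$ alone. The interior point bounds for finding an exact solution grow with the bit length of $(q,M)$, or with a condition number involving $q$, even when $n$ is fixed and $\kappa=0$. This is so in [11, 13], and also in the recent work of E.-Nagy and Végh [8] and Ma, Végh and Vladu [15], which improves the dependence on $\kappa$.

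We remove this dependence on the data. Put $K=1+4\kappa$. Given $\kappa$ and a point near the central path, our method uses $O(n^3)$ real operations per iteration and finds an exact solution. Its number of iterations satisfies each of the following bounds.

* $O\big(K\sqrt n\log(2nK)\sum_iN_i\big)$. Here $N_i\le 2^{n-1}$, and in the nondegenerate case $N_i$ is at most the number of edges of the pivot path on which only the $i$th complementarity condition is relaxed (Theorem 4.1).
* $O\big(Kn^{3/2}d^2(d+\log(K/\omega))N\big)$, whenever $N$ polynomial arcs of degree at most $d$ lead from the starting point to a solution through feasible points with $x_is_i\ge\omega\,x^Ts$ for all $i$ (Theorem 4.2).
* $O\big(Kn^{5/2}\log(2nK\chi(M_0))\big)$, whenever $M=M_0+D$ with $M_0\in\mathrm P_*(\kappa)$ and $D$ nonnegative and diagonal. The condition number $\chi(M_0)$ depends only on $M_0$ (Theorem 4.3).

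For integer $M_0$ the last bound needs no starting point. In particular, separable convex quadratic programs with totally unimodular constraints are solved in $O(n^{5/2}\log 2n)$ iterations, whatever the objective and right-hand side.

The closest earlier work is that of Allamigeon, Dadush, Loho, Natura and Végh [2]. For linear programming they proved the analogue of the first bound, with shadow vertex paths, and of the second, with $d=1$. We borrow their plan of cutting the central path into stretches that can each be crossed quickly. Matrix-dependent interior point bounds for linear programming originate with Vavasis and Ye [21] and were made scaling invariant in [6]. Our use of circuits follows [7]. For quadratic programs, other methods with running times independent of part of the data were given by Granot and Skorin-Kapov [10] in the strictly convex case and by Végh [22] for separable network flows.

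The argument of [2] does not carry over directly. It uses orthogonal primal and dual subspaces and a linear duality gap, and an LCP has neither. Moreover, an LCP need not have a strictly complementary solution. Some variables then behave like $\sqrt\mu$ along the central path [11, 16, 18], and no finite number of straight steps may suffice. Extrapolation in $\sqrt\mu$ was used for local convergence in [19]. We use it along the whole path, moving on parabolic arcs determined by a complementary basis of locally maximal volume. Such bases are the complementary analogue of those in [12].

## 2. Notation and terminology

Products and quotients of vectors are componentwise, and $\mathbf 1$ is the vector of ones. Positive vectors $y,z$ are *within a factor* $\Gamma$ of each other if $z/\Gamma\le y\le\Gamma z$. All constants in $O(\cdot)$ are absolute. An *operation* is an arithmetic operation, comparison or square root on real numbers.

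**Definition 2.1.** Let $K=1+4\kappa$ and $f(t)=\max\{Kt,t\}$. A matrix $M$ belongs to $\mathrm P_*(\kappa)$ if $\sum_if(u_i(Mu)_i)\ge0$ for all $u$.

The function $f$ is increasing and subadditive. Thus adding a nonnegative diagonal matrix preserves $\mathrm P_*(\kappa)$. We use the definition mostly in the form
$$u_i(Mu)_i\le b_i-c_i,\quad b_i,c_i\ge0\quad(i=1,\dots,n)\quad\Longrightarrow\quad\sum_ic_i\le K\sum_ib_i.\tag{2.1}$$
A matrix in $\mathrm P_*$ has nonnegative principal minors. For such a matrix, every feasible LCP has a nonempty convex solution set [5, 20].

We write $z=(x,s)\in\mathcal R^{2n}$, and $j'$ denotes the index complementary to $j$. Let
$$\mathcal A=\{z: s=q+Mx\},\qquad \mathcal V=\{(u,Mu):u\in\mathcal R^n\},\qquad \mathcal F=\{z\in\mathcal A:z\ge0\},$$
$$\pi(z)=(x_1s_1,\dots,x_ns_n),\qquad \operatorname{gap}(z)=x^Ts,\qquad \delta(z,\mu)=\|\pi(z)/\mu-\mathbf 1\|_2 .$$

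**Standing assumption.** Until Corollary 4.1, $M\in\mathrm P_*(\kappa)$, and we are given $\kappa$, a point $z^0\in\mathcal F$ and $\mu_0>0$ with $\delta(z^0,\mu_0)\le1/(2K)$.

Then $z^0>0$, and $\pi$ maps the positive points of $\mathcal F$ homeomorphically onto the positive orthant [13, Chapter 4]. The points $z(\mu)=(x(\mu),s(\mu))$ with $\pi(z(\mu))=\mu\mathbf 1$ form the *central path*.

**Definition 2.2.** The *almost complementary set with label $i$* is $\mathcal F_i=\{z\in\mathcal F: x_ks_k=0\text{ for all }k\ne i\}$. For $0<\omega\le1/n$, the *wide neighborhood* is $\mathcal W(\omega)=\{z\in\mathcal F:\pi(z)\ge\omega\operatorname{gap}(z)\mathbf 1\}$.

**Definition 2.3.** Let $B\subset\{1,\dots,2n\}$ contain one index from each complementary pair, and put $\alpha=B\cap\{1,\dots,n\}$. The *weight* of $B$ at a positive vector $y\in\mathcal R^{2n}$ is
$$W_B(y)=\det M_{\alpha\alpha}\prod_{j\in B}y_j .$$
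We call $B$ a (complementary) *basis* if $\det M_{\alpha\alpha}>0$, the empty determinant being 1.

Let $\bar B$ be the complement of $B$. We give every point of $\mathcal R^{2n}$ an extra coordinate with index $0$ and value $1$. For a basis $B$, the set $\mathcal A$ is then described by a *tableau*
$$z_j=\sum_{k\in\bar B\cup\{0\}}T_{jk}z_k\qquad(j\in B).$$
Its *scaled entries* at $y>0$ are $T_{jk}(y)=T_{jk}y_k/y_j$. Let $T(y)$ be the square matrix of scaled entries with $k\ne0$, with rows and columns ordered by complementary pairs. By Tucker's formula for principal pivot transforms [4, Section 4.1], each principal minor of $T(y)$ equals $W_{\tilde B}(y)/W_B(y)$, where $\tilde B$ is obtained from $B$ by exchanging the members of the corresponding pairs.

**Definition 2.4.** A basis is *balanced at $y$* if all principal minors of $T(y)$ of order one or two are at most 2.

A basis of maximum weight is therefore balanced.

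**Definition 2.5.** A *type* is a vector $a\in\{0,1,2\}^{2n}$ with $a_j+a_{j'}=2$ for all $j$. We put $a_0=0$.

## 3. Preliminary results

The first two lemmas are standard estimates in the spirit of [13]. The first implies that solution sets are bounded under strict feasibility, the property called $\mathrm R_1$ in [1].

**Lemma 3.1.** *For $z,\bar z\in\mathcal F$ we have $\sum_jz_j\bar z_{j'}\le K(\operatorname{gap}(z)+\operatorname{gap}(\bar z))$. Consequently, for $z\in\mathcal F$ and $\mu>0$:*

(a) *if $\operatorname{gap}(z)\le\mu$, then $z\le2nK\,z(\mu)$;*

(b) *if $\delta(z,\mu)\le1/4$, then $z$ is within a factor $3nK$ of $z(\mu)$.*

*Proof.* Apply (2.1) to the identity
$$(x_i-\bar x_i)(s_i-\bar s_i)=(x_is_i+\bar x_i\bar s_i)-(x_i\bar s_i+\bar x_is_i).$$
Now take $\bar z=z(\mu)$, so that $\bar z_{j'}=\mu/z_j(\mu)$. This gives (a). In case (b) it gives $z\le\frac94nK\,z(\mu)$, and then $z_j\ge\frac34\mu/z_{j'}\ge z_j(\mu)/(3nK)$. □

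**Lemma 3.2.** *Let $z>0$, $\tau=\pi(z)$ and $h\in\mathcal R^n$. There is a unique $\Delta=\Delta(z,h)\in\mathcal V$ with $s_i\Delta_i+x_i\Delta_{i'}=h_i$ for $i=1,\dots,n$. With $v=\Delta/z$ and $E=\sum_ih_i^2/\tau_i$,*
$$\|\pi(\Delta)\|_1\le KE/2,\qquad\sum_i\tau_i(v_i^2+v_{i'}^2)\le KE .$$

*Proof.* The system has determinant
$$\det(\operatorname{diag}(s)+\operatorname{diag}(x)M)=\sum_BW_B(z)>0.\tag{3.1}$$
Let $P_+$ and $P_-$ be the sums of the positive and negative parts of the entries of $\pi(\Delta)$. Since $\pi_i(\Delta)=\tau_iv_iv_{i'}$ and $v_i+v_{i'}=h_i/\tau_i$, we have $P_+\le E/4$. Also $P_-\le KP_+$ by (2.1). The two quantities to be bounded equal $P_++P_-$ and $E+2(P_--P_+)$. □

**Lemma 3.3.** *Let $y>0$.*

(a) *A basis balanced at $y$, together with its tableau, can be found in $O(n^3)$ operations.*

(b) *If $\max_i\pi_i(y)\le\Omega\min_i\pi_i(y)$, then for any basis balanced at $y$, all entries of $T(y)$ have absolute value at most $5\sqrt{\Omega K}$.*

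*Proof.* (a) The determinant (3.1), formed at $y$, is the sum of the two determinants obtained by setting $y_1=0$ or $y_{1'}=0$. Keep the larger one, and treat the other pairs in turn. Each stage changes one row, so it costs $O(n^2)$ operations if the inverse is updated. We obtain a basis carrying at least a fraction $2^{-n}$ of the total weight.

While a principal minor of $T(y)$ of order at most two exceeds 2, pivot on it. Each such pivot costs $O(n^2)$ operations and more than doubles the weight, so there are at most $n$ of them.

(b) The diagonal entries lie in $[0,2]$. For any $\xi\in\mathcal R^n$, the numbers $\pi_i(y)\,\xi_i(T(y)\xi)_i$ are the entries of $\pi(\Delta)$ for some $\Delta\in\mathcal V$. Let $\left[\begin{smallmatrix}t_{11}&t_{12}\\t_{21}&t_{22}\end{smallmatrix}\right]$ be a principal submatrix of $T(y)$, with its indices in either order. Take $\xi=(-t_{12}/4,1)$ on these indices and zero elsewhere. As $-t_{12}t_{21}\le2$, the two products $\xi_i(T(y)\xi)_i$ are at most $-t_{12}^2/8$ and $3$, respectively. By (2.1), $t_{12}^2\le24\Omega K$. □

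We can now state the method. Put
$$\theta=\frac1{8K\sqrt n},\qquad\gamma=\frac1{48K\sqrt n}.$$

**Algorithm.** Starting from $(z,\mu)=(z^0,\mu_0)$, repeat the following iteration.

1. Replace $z$ by $z+\Delta(z,\mu\mathbf 1-\pi(z))$.
2. Compute $v=\Delta(z,2\pi(z))/z$. For $i\le n$, let $a_i$ be an element of $\{0,1,2\}$ nearest to $v_i$, and let $a_{i'}=2-a_i$.
3. Find a basis $B'$ balanced at $z$.
4. Put $y_j(r)=z_jr^{a_j}$. Let $\zeta(r)$ be the point of $\mathcal A$ that agrees with $y(r)$ outside $B'$. Find the least $\rho\in[0,1]$ such that
$$|\zeta_j(r)-y_j(r)|\le\gamma\,y_j(r)\qquad(j=1,\dots,2n)\tag{3.2}$$
for all $r\in[\rho,1]$.
5. If $\rho=0$, output $\zeta(0)$ and stop. Otherwise replace $(z,\mu)$ by $(\zeta(\rho),(1-\theta)\rho^2\mu)$.

The curve $\zeta$ has degree at most two, and $\zeta(1)=z$. Step 4 thus amounts to solving $O(n)$ quadratic inequalities, and an iteration costs $O(n^3)$ operations. Since $\mu$ shrinks by at least the factor $1-\theta$,
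$$\text{at most }1+\theta^{-1}\log(\mu_+/\mu_-)\text{ iterations begin with }\mu\in[\mu_-,\mu_+].\tag{3.3}$$

**Lemma 3.4.** *Every iteration begins with $z\in\mathcal F$ and $\delta(z,\mu)\le1/(2K)$. After Step 1, $\delta(z,\mu)\le1/(4K)$. The segments and arcs traversed lie in $\mathcal W(1/(3n))$, and any output solves $(q,M)$.*

*Proof.* Assume the first assertion for the current iteration. In Step 1 we have $E\le2\mu\,\delta(z,\mu)^2$, so Lemma 3.2 gives $\|\pi(\Delta)\|_1\le\mu/(4K)$. For $0\le t\le1$,
$$\pi(z+t\Delta)=(1-t)\pi(z)+t\mu\mathbf 1+t^2\pi(\Delta).$$
Hence $\delta\le1/(2K)$ along the segment, no coordinate vanishes on it, and $\delta\le1/(4K)$ at its end.

In Step 4, $\pi(y(r))=r^2\pi(z)$. For positive $r\in[\rho,1]$, condition (3.2) gives $\zeta(r)>0$ and
$$\delta(\zeta(r),r^2\mu)\le\frac1{4K}+3\gamma\sqrt n=\frac5{16K}.$$
After Step 5, therefore, $\delta\le(5/(16K)+\theta\sqrt n)/(1-\theta)\le1/(2K)$. Points of $\mathcal F$ with $\delta\le1/2$ belong to $\mathcal W(1/(3n))$. If $\rho=0$, letting $r\to0$ shows that $\zeta(0)$ is feasible and has zero gap. □

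We next describe the stretches of the central path that the algorithm crosses quickly, however long they are.

**Definition 3.1.** An interval $I\subset(0,\infty)$ is *$\Gamma$-simple* if there are a type $a$, positive constants $c_j$ and a basis $B$ with the following property. For every $\mu\in I$, the vector $\hat y(\mu)$ with entries $c_j\mu^{a_j/2}$ is within a factor $\Gamma$ of $z(\mu)$, and all entries of $T(\hat y(\mu))$ have absolute value at most $\Gamma$.

**Proposition 3.1.** *Only $O(K\sqrt n\log(2nK\Gamma))$ iterations begin with $\mu$ in a given bounded $\Gamma$-simple interval. This holds even if its left endpoint is $0$.*

*Proof.* Let the endpoints be $\mu_-\ge0$ and $\mu_+$. By continuity we may take $I$ closed in $(0,\infty)$. Let $a$, $B$, $T$ and $\hat y$ be as in Definition 3.1. Put
$$\Lambda=10^5n^6K^4\Gamma^4,\qquad\eta=\frac1{2000\,n^2K^2},$$
and call $\{\mu>0:\Lambda^2\mu_-\le\mu\le\mu_+/\Lambda^2\}$ the *core* of $I$. By (3.3), it suffices to show that at most one iteration begins in the core.

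*Entries joining different types are small.* Substituting $z(\mu)$ in the tableau gives $|T_{j0}(\hat y(\mu))|\le\Gamma+n\Gamma^2$. So all scaled entries, including those with $k=0$, are bounded by $2n\Gamma^2$ on $I$. But $T_{jk}(\hat y(\mu))$ is a constant multiple of $\mu^{(a_k-a_j)/2}$. If $a_k\ne a_j$, it is therefore bounded by $2n\Gamma^2/\Lambda$ on the core.

Suppose an iteration begins with $\mu$ in the core. Let $z$ be the point after Step 1, and put $y_j(r)=z_jr^{a_j}$ for the type $a$ of $I$. Call $r\in(0,1]$ *admissible* if $r^2\mu$ is in the core. We have $y(r)/\hat y(r^2\mu)=z/\hat y(\mu)$, which is within a factor $3nK\Gamma$ of $\mathbf 1$ by Lemma 3.1(b). Thus for admissible $r$ and $j\in B$,
$$\sum_{k:\,a_k\ne a_j}|T_{jk}(y(r))|\le(n+1)(3nK\Gamma)^2\,\frac{2n\Gamma^2}{\Lambda}\le\eta.\tag{3.4}$$
Here and below, sums over $k$ run over $\bar B\cup\{0\}$.

*Step 2 finds the type $a$.* Define $\tilde v_k=a_k$ for $k\in\bar B$ and $\tilde v_j=\sum_kT_{jk}(z)a_k$ for $j\in B$. Since $a_0=0$, we have $z\tilde v\in\mathcal V$. Since $z\in\mathcal A$, we have $\sum_kT_{jk}(z)=1$, and (3.4) at $r=1$ gives $|\tilde v_j-a_j|\le2\eta$.

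It follows that $z(v-\tilde v)=\Delta(z,h)$ for some $h$ with $|h_i|\le2\eta\,\pi_i(z)$. Lemma 3.2 yields $\|v-\tilde v\|_\infty\le3\eta\sqrt{nK}$. Hence $\|v-a\|_\infty<1/2$, and $y(r)$ is the vector used in Step 4.

*Step 4 crosses the core.* The basis $B'$ of Step 3 may differ from $B$. Fix an admissible $r$, and let $\xi=\zeta(r)/y(r)$, with $\xi_0=1$. Then
$$\xi_j=\sum_kT_{jk}(y(r))\,\xi_k\qquad(j\in B).$$
Let $\tilde\xi$ agree with $\xi$ outside $B$, and put $\tilde\xi_j=\sum_kT_{jk}(z)\xi_k$ for $j\in B$. Then $z\tilde\xi\in\mathcal A$. The entries with $a_k=a_j$ are the same at $y(r)$ and at $z=y(1)$, so (3.4) gives
$$\|\tilde\xi-\xi\|_\infty\le2\eta\|\xi\|_\infty .$$

Outside $B'$ we have $\xi_k=1$, and so $|\tilde\xi_k-1|\le2\eta\|\xi\|_\infty$. The vector $z(\tilde\xi-\mathbf 1)$ lies in $\mathcal V$, so its remaining coordinates are determined by the tableau of $B'$ without its constant column. By Lemma 3.3(b) with $\Omega=5/3$, the scaled entries involved are at most $7\sqrt K$ in absolute value. Therefore $\|\tilde\xi-\mathbf 1\|_\infty\le14n\sqrt K\eta\|\xi\|_\infty$, and
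$$\|\xi-\mathbf 1\|_\infty\le16n\sqrt K\,\eta\,\|\xi\|_\infty\le\frac{1+\|\xi-\mathbf 1\|_\infty}{125K\sqrt n}.$$
This implies $\|\xi-\mathbf 1\|_\infty\le\gamma$. So (3.2) holds for every admissible $r$, and $\rho^2\mu\le\Lambda^2\mu_-$. The algorithm either stops or moves below the core. □

The next result lets us examine the central path one coordinate at a time, without reference to bases.

**Definition 3.2.** A *profile with $p$ pieces* is a positive continuous function on $(0,\mu_0]$ that has one of the forms $c$, $c\sqrt\mu$, $c\mu$ on each of $p$ intervals partitioning $(0,\mu_0]$.

**Proposition 3.2.** *Suppose each $x_i(\mu)$ is within a factor $\Gamma$ of a profile $\varphi_i$ with $p_i$ pieces. Then the algorithm stops within $O\big(K\sqrt n\log(2nK\Gamma)\sum_ip_i\big)$ iterations.*

*Proof.* Put $P=\sum_ip_i$ and $\hat y(\mu)=(\varphi(\mu),\mu/\varphi(\mu))$. For each basis $B$, regard $g_B=\log W_B(\hat y(\mu))$ as a function of $\log\sqrt\mu$. It is continuous and piecewise linear, with integer slopes in $[0,2n]$. So is $g=\max_Bg_B$.

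The profiles have $P-n$ breakpoints, counted with multiplicity. Between consecutive breakpoints, the $g_B$ are linear with slopes of equal parity. Each kink of $g$ there raises its slope by at least 2. At a breakpoint of multiplicity $m$, the slope of each $g_B$ changes by at most $2m$, so the slope of $g$ drops by at most $2m$. Consequently $g$ has at most $n+(P-n)=P$ kinks away from the breakpoints.

The breakpoints and kinks cut $(0,\mu_0]$ into at most $2P$ intervals. On each, $\hat y$ has a fixed type and one basis has maximum weight throughout. As $\pi(\hat y(\mu))=\mu\mathbf 1$, Lemma 3.3(b) shows that these intervals are $\max\{\Gamma,5\sqrt K\}$-simple. Now apply Proposition 3.1. □

Finally we connect the central path with complementary pivoting.

**Lemma 3.5.** *Fix $i$. For each $\mu>0$ there are points of $\mathcal F_i$ with $x_is_i=\mu$, and they all have the same pair $(x_i,s_i)=(X_i(\mu),S_i(\mu))$. The functions $X_i,S_i$ are continuous and nondecreasing, and $X_i(\mu)$ is within a factor $2nK$ of $x_i(\mu)$. The plane curve $(X_i,S_i)$ is polygonal, with at most $2^{n-1}$ pieces.*

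*Proof.* Take the point of $\mathcal F$ with $x_is_i=\mu$ and all other products equal to $\varepsilon>0$. By Lemma 3.1 it remains bounded as $\varepsilon\to0$. Any limit point proves existence.

For $z,\bar z\in\mathcal F_i$ and $k\ne i$, we have $(x_k-\bar x_k)(s_k-\bar s_k)\le0$. So (2.1) forces $(x_i-\bar x_i)(s_i-\bar s_i)\ge0$. The projection of $\mathcal F_i$ on the $(x_i,s_i)$-plane is thus totally ordered. This gives uniqueness and monotonicity, and continuity then follows from $X_iS_i=\mu$. Lemma 3.1(a) gives $X_i(\mu)\le2nKx_i(\mu)$ and $S_i(\mu)\le2nKs_i(\mu)$, which together give the stated factor.

The set $\mathcal F_i$ is a union of $2^{n-1}$ faces of $\mathcal F$. The projection of each is convex and totally ordered, so it has dimension at most one. It therefore accounts for a single straight portion of the curve. □

**Definition 3.3.** Let $N_i$ be the number of linear pieces of the curve $(X_i(\mu),S_i(\mu))$, $0<\mu\le\mu_0$.

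*Remark.* Any polygonal path in $\mathcal F_i$ from a solution to a point with gap at least $\mu_0$ has at least $N_i$ edges, because its projection covers this curve.

Suppose in particular that the problem is nondegenerate, meaning that each vertex of $\mathcal F$ has exactly $n$ positive coordinates. The solution set is then finite and convex, so it is a single vertex. The almost complementary path of Lemke and of Cottle and Dantzig [3, 14] with label $i$ joins this vertex to a ray. By Lemma 3.1 the gap is unbounded on that ray. Hence $N_i$ is at most one more than the number of pivots on this path.

## 4. The main results

**Theorem 4.1.** *Under the standing assumption, the algorithm finds an exact solution of $(q,M)$ within*
$$O\Big(K\sqrt n\,\log(2nK)\sum_{i=1}^nN_i\Big)$$
*iterations. In particular, $O(2^nn^{3/2}K\log(2nK))$ iterations always suffice.*

*Proof.* Fix $i$ and a linear piece of the curve, with endpoints $(X^-,S^-)\le(X^+,S^+)$. For the first piece, the lower endpoint is the limit as $\mu\to0$. For $0\le t\le1$ put
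$$\hat X(t)=\max\{X^-,tX^+\},\qquad\hat S(t)=\max\{S^-,tS^+\}.$$
This curve has the same endpoints as the piece. Define $\varphi_i$ by $\varphi_i(\hat X(t)\hat S(t))=\hat X(t)$ wherever the argument is positive. While only $\hat X$ grows, $\varphi_i$ is proportional to $\mu$. While only $\hat S$ grows, it is constant. Once both grow, it is proportional to $\sqrt\mu$. Doing this for every piece gives a profile with at most $2N_i$ pieces.

Let $\mu=\hat X(t)\hat S(t)$. The point $(1-t)(X^-,S^-)+t(X^+,S^+)$ lies between $(\hat X,\hat S)$ and $2(\hat X,\hat S)$, so its product is at least $\mu$. By monotonicity, $X_i(\mu)\le2\hat X$ and $S_i(\mu)\le2\hat S$. Thus $\varphi_i(\mu)$ is within a factor 2 of $X_i(\mu)$, and within a factor $4nK$ of $x_i(\mu)$. Proposition 3.2 and Lemma 3.4 complete the proof. □

We next compare the algorithm with all trajectories made of polynomial arcs in a wide neighborhood. This includes those of higher-order methods.

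**Theorem 4.2.** *Under the standing assumption, suppose $z^0$ is joined to a solution by a path in $\mathcal W(\omega)$ consisting of $N$ polynomial arcs of degree at most $d$, where $d\ge1$. Then the algorithm stops within*
$$O\big(Kn^{3/2}d^2\,(d+\log(K/\omega))\,N\big)$$
*iterations.*

*Proof.* Put $G=11^d\cdot2nK/\omega$. The ranges of the gap on the arcs cover $(0,\mu_0/2]$. By (3.3), it suffices to show that $O(Kn^{3/2}d^2\log G)$ iterations begin in each range of positive length.

After restriction and an affine change of parameter, such an arc is $\zeta(t)=\sum_{l=0}^dv^lt^l$, $0\le t\le1$, with its least gap at $t=0$ and its greatest at $t=1$. The coefficient vectors $v^l$ with $l\ge1$ lie in $\mathcal V$. For $0<t\le1$ put
$$\bar\mu(t)=\max_{[0,t]}\operatorname{gap}(\zeta),\qquad y_j(t)=\max_l|v^l_j|\,t^l .$$

Lemma 3.1(a) gives $\max_{[0,t]}\zeta_j\le2nKz_j(\bar\mu(t))$. At a point where the gap equals $\bar\mu(t)$, it also gives
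$$\zeta_j\ge\omega\bar\mu(t)/\zeta_{j'}\ge\omega z_j(\bar\mu(t))/(2nK).$$
Further, $y_j(t)$ is within a factor $11^d$ of $\max_{[0,t]}\zeta_j$. One direction is the triangle inequality. The other follows from Lagrange interpolation at the nodes $k/d$ of $[0,1]$, since the absolute values of all coefficients of the Lagrange polynomials sum to at most $4^dd^d/d!\le11^d$.

Hence $y(t)$ is within a factor $G$ of $z(\bar\mu(t))$, and each $\pi_i(y(t))$ is within a factor $G^2$ of $\bar\mu(t)$.

As functions of $\log t$, each $\log y_j$ is convex with at most $d$ kinks, and $\max_B\log W_B(y(t))$ is convex with integer slopes in $[0,nd]$. So $(0,1]$ splits into at most $3nd+1$ intervals $J$ on which each $y_j$ is a monomial, say of degree $\nu_j$, and one basis has maximum weight. By Lemma 3.3(b), the entries of $T(y(t))$ for that basis are at most $5G^2\sqrt K$ in absolute value. We show that $O(K\sqrt n\,d\log G)$ iterations begin in the closure of each $\bar\mu(J)$.

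If the endpoints of $J$ have ratio at most $G^{10}$, then those of $\bar\mu(J)$ have ratio at most $G^{4+20d}$, and (3.3) applies. Suppose the ratio is larger, possibly infinite. Each quotient $\pi_i(y)/\pi_k(y)$ varies by a factor of at most $G^8$, so all sums $\nu_i+\nu_{i'}$ have a common value $m$. If $m=0$, then $\bar\mu$ varies by a factor of at most $G^4$, and (3.3) applies again.

Let $m>0$. We claim that every $\nu_j$ lies in $\{0,m/2,m\}$. Otherwise some pair has distinct positive degrees $b,c$ with $b+c=m$. Choose $t$ with $tG^{\pm5}\in J$. Then $|v^l_j|t^l\le G^{-5}y_j(t)$ whenever $l\ne\nu_j$. Since $\zeta_j(t)\ge0$, the dominant coefficient $v_j^{\nu_j}$ is positive.

Consider $\Delta=v^bt^b-v^ct^c\in\mathcal V$. The quotient $\Delta_j/y_j(t)$ is within $2G^{-5}$ of $1$, $-1$ or $0$, according as $\nu_j$ is $b$, $c$ or neither. Hence $\pi_i(\Delta)\le-\pi_i(y(t))/4$ for the pairs with degrees $\{b,c\}$, and $\pi_i(\Delta)\le4G^{-10}\pi_i(y(t))$ for all other pairs. By (2.1), $G^{-2}/4\le4nKG^{-8}$. This is false, which proves the claim.

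Thus $a=2\nu/m$ is a type. Write $\pi_1(y(t))=Ct^m$ on $J$, and put $\hat y_j(\mu)=|v_j^{\nu_j}|(\mu/C)^{a_j/2}$. Then $\hat y(\bar\mu(t))$ is within a factor $G^2$ of $y(t)$. It follows that $\bar\mu(J)$ is $G^7$-simple, and Proposition 3.1 applies. □

By Lemma 3.4, the algorithm itself traces two arcs of degree at most two per iteration, inside $\mathcal W(1/(3n))$. On every instance, its count is therefore within a factor $O(Kn^{3/2}\log(2nK))$ of the least possible for such trajectories.

*Remark.* Curved steps are necessary. Take $M=I$ of order two and $q=(0,1)$, so that $x=0$ is the only solution. On a segment $x=t\bar x$ with $\bar x>0$, the quotient $x_1s_1/(x_2s_2)$ tends to $0$ with $t$. Hence no polygonal path with finitely many edges reaches the solution from $z^0$ within any $\mathcal W(\omega)$.

Our last bound does not involve $q$. A *circuit* of a subspace is a nonzero vector in it whose support is minimal.

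**Definition 4.1** (cf. [6]). For a square matrix $M_0$, let
$$\chi(M_0)=\inf_{w>0}\ \max_{g,k,l}\ \frac{|g_k|/w_k}{|g_l|/w_l},$$
where $g$ runs over the circuits of $\{(u,M_0u):u\in\mathcal R^n\}$ and $k,l$ run over the support of $g$.

If $M_0$ is an integer matrix whose minors are bounded in absolute value by $H\ge1$, then $\chi(M_0)\le H$ by Cramer's rule.

**Theorem 4.3.** *Under the standing assumption, suppose $M=M_0+D$, where $M_0\in\mathrm P_*(\kappa)$ and $D=\operatorname{diag}(D_1,\dots,D_n)\ge0$. Then the algorithm stops within*
$$O\big(Kn^{5/2}\log(2nK\chi(M_0))\big)$$
*iterations.*

*Proof.* Fix a solution $z^*=(x^*,s^*)$ and an index $i\le n$. Consider the subspace
$$U=\{(u,\sigma,p):\ \sigma=M_0u+p,\ \ p_k=0\text{ whenever }D_k=0\}.$$
Let $Q(\mu)$ consist of the elements of $U$ for which $z^*+(u,\sigma)\ge0$ and all the numbers
$$s_k^*|u_k|,\qquad x_k^*|\sigma_k|,\qquad|u_k\sigma_k|,\qquad D_ku_k^2,\qquad p_k^2/D_k\ \ (D_k>0)$$
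are at most $\mu$. Put $\psi(\mu)=x_i^*+\sup\{u_i:(u,\sigma,p)\in Q(\mu)\}$. We first prove
$$x_i(\mu)/(nK)\le\psi(\mu)\le8nK^2x_i(\mu).\tag{4.1}$$

Write $z(\mu)=(\bar x,\bar s)=z^*+(\bar u,\bar\sigma)$. Then $\bar u_k(M_0\bar u)_k=\mu-(x_k^*\bar s_k+s_k^*\bar x_k+D_k\bar u_k^2)$. Applying (2.1) to $M_0$ gives
$$\sum_k(x_k^*\bar s_k+s_k^*\bar x_k+D_k\bar u_k^2)\le nK\mu.\tag{4.2}$$
It follows that $(\bar u,\bar\sigma,D\bar u)\in Q(nK\mu)$. Dividing this vector by $nK$ puts it in $Q(\mu)$, which proves the left half of (4.1).

Now let $(u,\sigma,p)\in Q(\mu)$ and $(x,s)=z^*+(u,\sigma)$. Then $x_ks_k\le3\mu$ and $M_0(x-\bar x)=s-\bar s+D\bar u-p$. Thus
$$(x-\bar x)_k\,(M_0(x-\bar x))_k\le4\mu+|(u-\bar u)_k(D\bar u-p)_k|-(x_k\bar s_k+\bar x_ks_k).$$
By (4.2) and the Cauchy–Schwarz inequality, the absolute values sum to at most $(\sqrt{n\mu}+\sqrt{nK\mu})^2\le4nK\mu$. So (2.1) gives $x_i\bar s_i\le8nK^2\mu$. This proves (4.1).

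Every vector of $U$ is a sum of at most $3n$ circuits that conform to it in sign [17]. If the vector is in $Q(\mu)$, so is each summand. For each of the finitely many circuits $g$ of $U$ with $g_i=1$, put $\lambda_g(\mu)=\sup\{\lambda\ge0:\lambda g\in Q(\mu)\}$. With an empty maximum read as zero,
$$x_i^*+\max_g\lambda_g(\mu)\le\psi(\mu)\le x_i^*+3n\max_g\lambda_g(\mu).\tag{4.3}$$
By the definition of $Q$, each $\lambda_g$ is a minimum of terms of three kinds:
$$z_k^*/|g_k|,\qquad\mu/(z_{k'}^*|g_k|),\qquad c\sqrt\mu,$$
where $k\le2n$ and the denominators are nonzero.

Choose $w$ attaining a value of at most $2\chi(M_0)$ in Definition 4.1, and give $p_k$ the same weight as $\sigma_k$. The columns of these two variables in the equations of $U$ differ only in sign. A circuit of $U$ is therefore either supported on such a pair, with equal entries, or obtained by relabeling a circuit from Definition 4.1, with changes of sign. Hence each nonzero $|g_k|$ is within a factor $2\chi(M_0)$ of $w_k/w_i$.

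Replace $|g_k|$ by $w_k/w_i$ in the terms of the first two kinds, and call the resulting minimum $\tilde\lambda_g$. Put
$$\varphi_i=\max\{x_i^*,\ \max_g\tilde\lambda_g\}.$$
By (4.1) and (4.3), $\varphi_i$ is a profile within a factor $16n^2K^2\chi(M_0)$ of $x_i(\mu)$.

Since $z^*$ has at most $n$ positive coordinates, the constant pieces of $\varphi_i$ take at most $n$ values, namely the positive numbers $z_k^*w_i/w_k$. Likewise its linear pieces have at most $n$ slopes. Each value or slope occurs on only one interval, because $\varphi_i$ is nondecreasing and $\varphi_i(\mu)/\mu$ is nonincreasing. Adjacent square-root pieces merge by continuity. Hence $\varphi_i$ has at most $4n+1$ pieces, and Proposition 3.2 applies. □

Since this bound ignores $q$, the artificial problem of [13] supplies a starting point without changing the order of the bound, however large its constants are.

**Corollary 4.1.** *Let $M_0\in\mathrm P_*(\kappa)$ be an integer matrix, with $\kappa$ given. For every real $q$ and every real diagonal $D\ge0$, the problem $(q,M_0+D)$ can be solved, or shown to be infeasible, in $O(Kn^{5/2}\log(2nK\chi(M_0)))$ iterations of $O(n^3)$ operations each. No starting point is required.*

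*Proof.* Put $M=M_0+D$ and
$$R=1+\|q\|_1\prod_k\Big(1+\sum_l|M_{kl}|\Big)\prod_{D_k>0}\max\{1,1/D_k\}.$$
The vectors $q$ for which the problem is feasible form a convex cone with nonempty interior, and this cone is the union of the complementary cones. The full-dimensional ones have a closed and dense union in it, so they cover it. Thus a feasible problem has a solution with $x^*_\alpha=-M_{\alpha\alpha}^{-1}q_\alpha$ and all other $x_k^*=0$.

Expanding $\det M_{\alpha\alpha}$ in the principal minors of $M_0$, which are nonnegative integers, shows that it is at least $\prod_{D_k>0}\min\{1,D_k\}$. By Cramer's rule, $x^*<R\mathbf 1$.

Consider the LCP in the variables $(x,y)$ with slacks
$$s=q+Mx+y,\qquad t=2R\mathbf 1-x.$$
Its matrix is $M_0'+\operatorname{diag}(D,0)$, where $M_0'=\left[\begin{smallmatrix}M_0&I\\-I&0\end{smallmatrix}\right]$. Subadditivity of $f$ gives $M_0'\in\mathrm P_*(\kappa)$. Up to sign, the subspace associated with $M_0'$ merely duplicates the columns of $s$ and the coordinates of $x$. So $\chi(M_0')\le\chi(M_0)$, as in the preceding proof.

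Take $Y=2K(1+\|q+RM\mathbf 1\|_1)$. The point $x=R\mathbf 1$, $y=Y\mathbf 1$ satisfies the standing assumption with $\mu_0=RY$. Theorem 4.3 yields a solution $(x,y)$ within the stated bound.

If $y=0$, then $x$ solves $(q,M)$. Conversely, if $(q,M)$ is feasible, then $(x^*,0)$ solves the enlarged problem with slack $t^*>0$. Lemma 3.1 then gives $y^Tt^*=0$, so $y=0$. □

**Corollary 4.2.** *Let $A$ be an integer matrix with $n$ rows and columns in total, whose minors are bounded in absolute value by $H\ge1$. For all real $b,c$ and $d\ge0$, the program*
$$\text{minimize }\ c^Tx+\tfrac12\sum_kd_kx_k^2\quad\text{subject to }\ Ax\ge b,\ x\ge0$$
*can be solved, or shown to have no optimal solution, in $O(n^{5/2}\log(2nH))$ iterations of $O(n^3)$ operations each.*

*Proof.* The optimality conditions form an LCP with $M_0=\left[\begin{smallmatrix}0&-A^T\\A&0\end{smallmatrix}\right]$ and $D=\operatorname{diag}(d,0)$. This $M_0$ is skew-symmetric, so $K=1$, and its minors are bounded by $H^2$. □

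*Remark.* These results count operations on real numbers, and we make no claim about the bit sizes of the iterates. Theorem 4.1 compares the algorithm with the $n$ almost complementary paths together. It makes no comparison with a single run of Lemke's method from an arbitrary covering vector. Finally, all our bounds contain the factor $K$, which can be exponential in the input length, so they do not give a polynomial algorithm for all sufficient matrices. We have not determined whether this factor can be lowered to $\sqrt K$ by the technique of [15].

## References

1. Adler, I., Cottle, R.W., Verma, S.: Sufficient matrices belong to L. Math. Program. **106**, 391–401 (2006)
2. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than Simplex. arXiv:2206.08810 (2022)
3. Cottle, R.W., Dantzig, G.B.: Complementary pivot theory of mathematical programming. Linear Algebra Appl. **1**, 103–125 (1968)
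4. Cottle, R.W., Pang, J.-S., Stone, R.E.: The linear complementarity problem. Academic Press, Boston, 1992
5. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
6. Dadush, D., Huiberts, S., Natura, B., Végh, L.A.: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. Math. Program. **204**, 135–206 (2024)
7. Dadush, D., Koh, Z.K., Natura, B., Olver, N., Végh, L.A.: A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In: Proc. 56th ACM Symposium on Theory of Computing, 2024
8. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
9. Eaves, B.C.: The linear complementarity problem. Manage. Sci. **17**, 612–634 (1971)
10. Granot, F., Skorin-Kapov, J.: Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. Math. Program. **46**, 225–236 (1990)
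11. Illés, T., Peng, J., Roos, C., Terlaky, T.: A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. SIAM J. Optim. **11**, 320–340 (2000)
12. Knuth, D.E.: Semi-optimal bases for linear dependencies. Linear Multilinear Algebra **17**, 1–4 (1985)
13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A unified approach to interior point algorithms for linear complementarity problems. Lecture Notes in Computer Science 538. Springer, Berlin, 1991
14. Lemke, C.E.: Bimatrix equilibrium points and mathematical programming. Manage. Sci. **11**, 681–689 (1965)
15. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
16. Monteiro, R.D.C., Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. **3**, 131–155 (1994)
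17. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial mathematics and its applications, pp. 104–127. University of North Carolina Press, Chapel Hill, 1969
18. Stoer, J., Wechs, M.: Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity. Math. Program. **83**, 407–423 (1998)
19. Stoer, J., Wechs, M., Mizuno, S.: High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. **23**, 832–862 (1998)
20. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
21. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
22. Végh, L.A.: A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. SIAM J. Comput. **45**, 1729–1761 (2016)
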